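# The limiting normal cone to pointwise defined sets in Banach function spaces: exact limits of the convexification effect

Claude

*Autonomous unpublished manuscript*

Mehlitz and Wachsmuth showed that in $L^p$, $1<p<\infty$, over a non-atomic measure, the limiting normal cone to a pointwise defined set with derivable images is dense in the Clarke normal cone. We determine how far this extends among Banach function spaces over σ-finite, non-atomic measures. We characterize the spaces in which the limiting normal cone to every pointwise defined set is convex, weak-⋆ dense in the Clarke normal cone, or norm dense in it. The three classes are different, and under the Fatou property the last one consists exactly of the reflexive spaces. In $L^\infty$, all three properties fail. There, we compute the limiting normal cone to the complementarity set and prove that local minimizers are M-stationary under an error bound. M-stationarity can be strictly stronger than weak stationarity in this setting, although only for non-separable decision spaces.

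**Keywords:** Banach function space, decomposable set, limiting normal cone, mathematical program with complementarity constraint, Stone space

**MSC:** 49J53, 46E30, 90C33

## 1 Introduction

Pointwise constraints in optimal control lead to sets of the form

$$\mathbb K:=\{u\in E^q\mid u(\omega)\in K(\omega)\text{ f.a.a. }\omega\in\Omega\},\tag{1}$$

where $E$ is a space of functions on a non-atomic measure space and $K\colon\Omega\rightrightarrows\mathbb R^q$ is measurable and closed-valued. For $E=L^p$, $1<p<\infty$, and derivable images, Mehlitz and Wachsmuth [2018] proved that the limiting normal cone to $\mathbb K$ is dense in the Clarke normal cone. They deduced that M-stationarity and weak stationarity coincide for complementarity constraints in $L^2$. The cone was then computed in Mehlitz and Wachsmuth [2019], and Giner [2017] obtained a density theorem for integral functionals on the same spaces.

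We ask which property of $E$ is responsible for this convexification. The question is especially natural for $L^\infty$, where smooth nonlinear superposition operators are Fréchet differentiable. Our main result gives an exact condition on $E$ for each of three conclusions, required for all sets (1).

- The limiting normal cone is convex if and only if each function in $E$ can be cut into finitely many pieces of arbitrarily small norm.
- It is weak-⋆ dense in the Clarke normal cone if and only if $E$ is order continuous and its Köthe dual $E'$ contains an a.e. positive function with absolutely continuous norm.
- It is norm dense in the Clarke normal cone if and only if $E$ and $E'$ are order continuous.

The positive statements need neither derivability nor separability. Whenever a condition fails, we construct a counterexample in which each $K(\omega)$ is a union of two convex polyhedra in $\mathbb R$ or $\mathbb R^2$.

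Section 2 fixes the notation and provides two lemmas on functionals and measures. The characterizations are proved in Section 3. In Section 4, we turn to complementarity constraints in $L^\infty$. There, the finite-dimensional sign conditions survive precisely at the point masses of the multiplier on the Stone space. The resulting stationarity system is necessary for local optimality under an error bound, even though $L^\infty$ is not an Asplund space.

## 2 Notation and preliminary results

### 2.1 Notation

**Variational analysis**

Let $A$ be a closed subset of a Banach space $X$, with distance function $d_A$. For $x\in A$ and $\varepsilon\ge0$, set

$$\widehat{\mathcal N}^\varepsilon_A(x):=\Big\{\eta\in X^\star\ \Big|\ \limsup_{A\ni v\to x}\frac{\langle\eta,v-x\rangle}{\|v-x\|}\le\varepsilon\Big\}.$$

The limiting normal cone $\mathcal N_A(\bar x)$ consists of the weak-⋆ limits of sequences $\eta_n\in\widehat{\mathcal N}^{\varepsilon_n}_A(x_n)$ with $A\ni x_n\to\bar x$ and $\varepsilon_n\to0$. We call $(\varepsilon_n,x_n,\eta_n)$ a *defining sequence*, and we note that $\{\eta_n\}$ is bounded. In reflexive spaces one may take $\varepsilon_n=0$, see [Mordukhovich, 2006, Definition 1.1, Theorem 2.35].

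The Clarke tangent cone $\mathcal T^C_A(\bar x)$ is the closed, convex cone of all $v$ with $d_A(x+tv)/t\to0$ as $A\ni x\to\bar x$ and $t\searrow0$. Its polar is the Clarke normal cone $\mathcal N^C_A(\bar x)$. Given such a $v$, a defining sequence, and $\delta>0$, we have $\langle\eta_n,v\rangle\le\varepsilon_n(\|v\|+\delta)+\delta\|\eta_n\|$ for large $n$. Hence $\mathcal N_A(\bar x)\subset\mathcal N^C_A(\bar x)$.

**Banach function spaces**

Throughout, $(\Omega,\Sigma,\mathfrak m)$ is complete, σ-finite, and non-atomic, with $\mathfrak m(\Omega)>0$. A function is called *positive* if it is $>0$ a.e. A *Banach function space* is a Banach space $E$ of classes of measurable functions which contains a positive function and in which $|y|\le|x|$, $x\in E$, implies $y\in E$ and $\|y\|\le\|x\|$ for measurable $y$. We give $E^q$ the norm $\||u|\|$, where $|\cdot|$ is the Euclidean norm.

The Köthe dual $E'$ consists of all measurable $\eta$ with $\|\eta\|:=\sup_{\|x\|\le1}\int|\eta x|\,\mathrm d\mathfrak m<\infty$. Passing to an equivalent measure only multiplies $E'$ by a weight, so we may and do assume $\mathfrak m(\Omega)=1$. Define the monotone seminorm

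$$\alpha_E(x):=\lim_{\delta\searrow0}\ \sup_{\mathfrak m(A)\le\delta}\|\chi_Ax\|.$$

Its kernel $E_a$ is the closed ideal of functions with *absolutely continuous norm*, and $E$ is *order continuous* if $E_a=E$. We use the following standard facts, see [Zaanen, 1967, Chapter 15].

- **(B1)** If $\sum\|x_n\|<\infty$, then $\sum|x_n|\in E$. In particular, convergent sequences have a.e. convergent subsequences.
- **(B2)** If $|x_n|\le x\in E_a$ and $x_n\to0$ a.e., then $\|x_n\|\to0$.
- **(B3)** $E'$ is a Banach function space, and $E^\star=E'$ if $E$ is order continuous. If $E$ has the Fatou property, then it is reflexive if and only if $E$ and $E'$ are order continuous.
- **(B4)** If $E$ is not order continuous, then there are a positive $x\in E$ and a partition $\{A_k\}_{k\in\mathbb N}$ of $\Omega$ with $\|\chi_{A_k}x\|\ge1$ for all $k$.

For (B4), take a positive $x\notin E_a$ and sets $D_n$ decreasing to a null set with $\|\chi_{D_n}x\|\not\to0$. By (B1), $\{\chi_{D_n}x\}$ is not a Cauchy sequence. Now use suitable differences of the $D_n$ and rescale $x$.

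**The Stone space**

We identify the algebra $L^\infty(\mathfrak m)$ with $C(S)$, where $S$ is the compact Stone space. Each $A\in\Sigma$ corresponds to a clopen set $\hat A\subset S$. All clopen sets arise in this way, and they form a base of the topology. For $s\in S$, the family $\mathcal U_s:=\{A\in\Sigma\mid s\in\hat A\}$ is an ultrafilter. The dual of $L^\infty(\mathfrak m)$ is the space $\mathcal M(S)$ of Radon measures. A measure without point masses is called *diffuse*.

- **(S1)** A weak-⋆ convergent sequence $\{\tau_n\}\subset\mathcal M(S)^q$ converges weakly, see Grothendieck [1953]. In particular, it converges on every Borel set. By the Dunford–Pettis theorem, its densities with respect to $\sum2^{-n}|\tau_n|$ are uniformly integrable.
- **(S2)** If $\sigma\in\mathcal M(S)$ is non-negative and diffuse, then there are continuous $\rho_k\colon S\to\{-1,1\}$ which tend to zero weakly-⋆ in $L^\infty(\sigma)$.

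To obtain (S2), take a Rademacher sequence for $\sigma$ and approximate its level sets by clopen sets.

For $\eta\in(E^q)^\star$ and $r\in L^\infty(\mathfrak m)$, we put $\langle r\eta,h\rangle:=\langle\eta,rh\rangle$. For positive $y\in E$, we define $\eta^y\in\mathcal M(S)^q$ by

$$\int_Sh\cdot\mathrm d\eta^y=\langle\eta,yh\rangle\qquad\forall h\in L^\infty(\mathfrak m)^q.$$

Then $|\eta^y|(\hat A)\le\|\eta\|\,\|\chi_Ay\|$, and $\eta\mapsto\eta^y$ is weak-⋆ continuous.

### 2.2 Preliminary results

The first lemma describes the part of a functional which is seen by the multiples of a fixed function. It is a concrete form of a band projection from the theory of vector lattices.

**Lemma 2.1.** *Let $e\in E$ be positive. For $\eta\in(E^q)^\star$, $h\in E^q$, and $y\in E$ with $y\ge e+|h|$, set*

$$O_y:=\{s\in S\mid(e/y)(s)>0\},\qquad\langle P_e\eta,h\rangle:=\int_{O_y}(h/y)\cdot\mathrm d\eta^y.$$

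*This does not depend on $y$, and it defines a bounded, linear, weak-⋆ sequentially continuous operator $P_e$ on $(E^q)^\star$. With $B_j:=\{|h|\le je\}$, we have*

$$\langle P_e\eta,\chi_Ah\rangle=\lim_{j\to\infty}\langle\eta,\chi_{A\cap B_j}h\rangle\qquad\forall A\in\Sigma.\tag{2}$$

*Proof.* For $z\ge y$, we have $\eta^y=(y/z)\eta^z$ and $O_z=O_y\cap\{y/z>0\}$. Hence $y$ and $z$ give the same integral. Independence of $y$ and linearity follow. For $y=e+|h|$, we have $B_j=\{e/y\ge1/(j+1)\}$, so the sets $\hat B_j$ increase to $O_y$. This proves (2), and (2) gives $\|P_e\eta\|\le\|\eta\|$. Sequential continuity follows from (S1). □

On a metric space, distinct point masses can merge in a weak-⋆ limit, and diffuse measures can concentrate. On $S$, both effects can be avoided. This will be the key to Section 4.

**Lemma 2.2.** *Let $\{\eta_n\}\subset\mathcal M(S)^q$ be bounded, and suppose that $\eta_n(\{s\})\to\ell(s)$ for all $s\in S$. Then there is a subsequence such that every weak-⋆ cluster point $\eta$ of its arithmetic means satisfies $\eta(\{s\})=\ell(s)$ for all $s\in S$.*

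*Proof.* Since $\sum_s|\ell(s)|\le\sup_n\|\eta_n\|$, we can subtract $\sum_s\ell(s)\delta_s$ and assume $\ell=0$. Let $R:=\sup_n\|\eta_n\|$.

Apply the subsequence splitting lemma [Albiac and Kalton, 2006, Section 5.2] to the densities with respect to $\sum2^{-n}|\eta_n|$. It gives a subsequence and disjoint Borel sets $Q_n$ such that the measures $\eta_n|_{S\setminus Q_n}$ have uniformly integrable densities. Shrinking $Q_n$ by a set of $|\eta_n|$-measure at most $1/n$, we may assume that $Q_n$ is compact. Along a further subsequence, $\eta_n|_{S\setminus Q_n}$ converges weakly to some $\eta'$. Each point lies in at most one $Q_n$, so $\eta'$ is diffuse.

Let $\tau_n$ be the restriction of $|\eta_n|$ to $Q_n$, and let $\tau$ be a weak-⋆ cluster point of $\{\tau_n\}$. We choose inductively $n_1<n_2<\dots$ and $A_k\in\Sigma$ with

$$Q_{n_k}\subset\hat A_k,\qquad\tau(\hat A_k)<2^{-k},\qquad\tau_{n_k}(\hat A_j)<2^{-j}\quad\forall j<k.$$

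The last condition holds for infinitely many candidates $n_k$ because $\tau$ is a cluster point. The first two can then be met because $\tau(Q_n)\to0$ and $\tau$ is regular.

Fix $J\in\mathbb N$. The sets $D_k:=A_k\setminus\bigcup_{J\le j<k}A_j$, $k\ge J$, are disjoint, and $\tau_{n_k}(S\setminus\hat D_k)\le2^{1-J}$. Choose a measurable partition $W_1,\dots,W_J$ of $\Omega$ with $D_k\subset W_i$ whenever $k\equiv i\pmod J$. Then

$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\tau_{n_k}(\hat W_i)\le\frac RJ+2^{1-J}.$$

The variation on a clopen set is weak-⋆ lower semicontinuous, so $|\eta-\eta'|(\hat W_i)$ obeys the same bound. The sets $\hat W_i$ cover $S$, and $J$ is arbitrary. Thus $\eta-\eta'$ is diffuse, and so is $\eta$. □

## 3 Variational geometry of decomposable sets in Banach function spaces

**Assumption 3.1.** *$E$ is a Banach function space over $(\Omega,\Sigma,\mathfrak m)$. The set $\mathbb K$ is given by (1), where $K$ is measurable with closed images, and $\bar u\in\mathbb K$.*

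By (B1), $\mathbb K$ is closed. It is also decomposable, that is, $\chi_Au+\chi_{\Omega\setminus A}v\in\mathbb K$ for $u,v\in\mathbb K$ and $A\in\Sigma$. We begin with convexity.

**Definition 3.2.** *We call $E$ divisible if, for all $x\in E$ and $\varepsilon>0$, there is a finite measurable partition $A_1,\dots,A_N$ of $\Omega$ with $\|\chi_{A_i}x\|\le\varepsilon$ for all $i$.*

This condition is known in Banach lattice theory, where it expresses that $E^\star$ has no atoms. To our knowledge, it goes back to Lozanovskiĭ. Since $\mathfrak m$ is non-atomic, order continuous spaces are divisible.

As in $L^p$, we will add two normals by switching rapidly between their defining sequences. In a non-separable space, one cannot simply diagonalize over all test functions. We therefore switch only the parts given by $P_e$. The next lemma shows that the remaining parts can be added without switching.

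**Lemma 3.3.** *Let $e\in E$ be positive, and let $u,\tilde u\in\mathbb K$ satisfy $|u-\tilde u|\le e$ and $u=\tilde u$ on $A\in\Sigma$. If $\eta\in\widehat{\mathcal N}^\varepsilon_{\mathbb K}(u)$, then $\chi_AP_e\eta$ and $\eta-P_e\eta$ belong to $\widehat{\mathcal N}^\varepsilon_{\mathbb K}(\tilde u)$.*

*Proof.* Fix $\varepsilon'>\varepsilon$, and choose $\delta>0$ such that $\langle\eta,w-u\rangle\le\varepsilon'\|w-u\|$ for all $w\in\mathbb K$ with $\|w-u\|\le2\delta$. Let $v=\tilde u+h\in\mathbb K$ with $\|h\|\le\delta$, and put $B_j:=\{|h|\le je\}$.

Since $u+\chi_{A\cap B_j}h\in\mathbb K$, formula (2) gives $\langle\chi_AP_e\eta,h\rangle\le\varepsilon'\|h\|$.

Next, consider $w:=\chi_{B_j}u+\chi_{\Omega\setminus B_j}v\in\mathbb K$. The difference between $w-u$ and $\chi_{\Omega\setminus B_j}h$ is pointwise at most $\chi_{\Omega\setminus B_j}e\le|h|/j$. Hence

$$\langle\eta,\chi_{\Omega\setminus B_j}h\rangle\le\varepsilon'(1+1/j)\|h\|+\|\eta\|\,\|h\|/j.$$

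Letting $j\to\infty$, we obtain $\langle\eta-P_e\eta,h\rangle\le\varepsilon'\|h\|$. □

**Proposition 3.4.** *If $E$ is divisible, then $\mathcal N_{\mathbb K}(\bar u)$ is convex.*

*Proof.* Let $\eta,\eta'\in\mathcal N_{\mathbb K}(\bar u)$ have defining sequences $(\varepsilon_n,u_n,\eta_n)$ and $(\varepsilon_n,u'_n,\eta'_n)$. After passing to a subsequence, (B1) gives a positive $e\in E$ with $|u_n-u'_n|\le e$ for all $n$. Put $P:=P_e$, $\zeta_n:=\eta_n-\eta'_n$, and $\sigma:=\sum2^{-n}|\zeta_n^e|$. Divisibility and the estimate $|\zeta^e_n|(\hat A)\le\|\zeta_n\|\,\|\chi_Ae\|$ show that $\sigma$ is diffuse.

Let $g_n$ be the density of $\zeta_n^e$ with respect to $\sigma$, and take $\rho_k$ from (S2). By (S1), the countable set $\{\rho_kg_n\}_{k,n}$ is uniformly integrable. Its weak closure in $L^1(\sigma)^q$ is therefore compact and metrizable. Since $\rho_kg_n\rightharpoonup0$ as $k\to\infty$ for each $n$, we can choose $r_n:=\rho_{k(n)}$ with $r_ng_n\rightharpoonup0$.

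We claim that $r_nP\zeta_n\to0$ weakly-⋆. Given $h\in E^q$, put $y:=e+|h|$ and $B_j:=\{|h|\le je\}$. Then

$$|\langle r_nP\zeta_n,h\rangle|\le\Big|\int_S(\chi_{B_j}h/e)\cdot r_ng_n\,\mathrm d\sigma\Big|+|\zeta_n^y|(O_y\setminus\hat B_j).$$

For fixed $j$, the first term tends to zero as $n\to\infty$. The sets $O_y\setminus\hat B_j$ decrease to the empty set, so by (S1) the second term tends to zero as $j\to\infty$, uniformly in $n$. This proves the claim.

Write $r_n=2\chi_{A_n}-1$ and define

$$\begin{aligned}
\tilde u_n&:=\chi_{A_n}u_n+\chi_{\Omega\setminus A_n}u'_n,\\
\tilde\eta_n&:=2\chi_{A_n}P\eta_n+2\chi_{\Omega\setminus A_n}P\eta'_n+(\eta_n-P\eta_n)+(\eta'_n-P\eta'_n).
\end{aligned}$$

Then $\tilde u_n\to\bar u$, and Lemma 3.3 gives $\tilde\eta_n\in\widehat{\mathcal N}^{6\varepsilon_n}_{\mathbb K}(\tilde u_n)$. Moreover, $\tilde\eta_n=\eta_n+\eta'_n+r_nP\zeta_n$ converges weakly-⋆ to $\eta+\eta'$. Thus the cone $\mathcal N_{\mathbb K}(\bar u)$ is closed under addition. □

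For the converse, we use the complementarity set. Put

$$\begin{aligned}
\Xi&:=\{(a,b)\in\mathbb R^2\mid a\ge0,\ b\le0,\ ab=0\},\\
\Gamma&:=\mathcal N_\Xi(0)=\{(\mu,\nu)\in\mathbb R^2\mid\mu\nu=0\text{ or }\mu<0<\nu\},\\
\mathbb C&:=\{u\in E^2\mid u(\omega)\in\Xi\text{ f.a.a. }\omega\in\Omega\}.
\end{aligned}$$

**Lemma 3.5.** *Let $\bar u\in\mathbb C$ and $\eta\in\mathcal N_{\mathbb C}(\bar u)$. Then $\eta^x(\{s\})\in\Gamma$ for all positive $x\in E$ and all $s\in S$.*

*Proof.* By (S1) and the closedness of $\Gamma$, it suffices to show $d_\Gamma(\eta^x(\{s\}))\le2\varepsilon\|x\|$ whenever $\eta=(\mu,\nu)\in\widehat{\mathcal N}^\varepsilon_{\mathbb C}(u)$ and $u=(a,b)\in\mathbb C$. Write $(\mu_0,\nu_0):=\eta^x(\{s\})$. By regularity, this is the limit of $\eta^x(\hat A)$ as $A$ decreases through $\mathcal U_s$.

Suppose that $\{a\ge tx\}\in\mathcal U_s$ for some $t>0$. For each measurable subset $A$ of this set, small steps from $u$ in the directions $\pm(\chi_Ax,0)$ remain in $\mathbb C$. Hence $|\mu_0|\le\varepsilon\|x\|$. In the same way, $\{b\le-tx\}\in\mathcal U_s$ implies $|\nu_0|\le\varepsilon\|x\|$.

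In the remaining case, $\{|u|\le t^2x\}\in\mathcal U_s$ for all $t>0$. Let $A\in\mathcal U_s$ be contained in this set, and replace $u$ by $(tx,0)$ on $A$. For $\varepsilon'>\varepsilon$ and small $t$, uniformly in $A$, we get

$$t\,\mu^x(\hat A)\le\varepsilon'(t+t^2)\|x\|+t^2\|\eta\|\,\|x\|.$$

Thus $\mu_0\le\varepsilon\|x\|$. Using $(0,-tx)$ instead gives $\nu_0\ge-\varepsilon\|x\|$. The distance estimate follows in all cases. □

**Proposition 3.6.** *If $E$ is not divisible, then neither $\mathcal N_{\mathbb C}(0)$ nor its norm closure is convex.*

*Proof.* There are a positive $x\in E$ and $c>0$ such that every finite partition has a member $A$ with $\|\chi_Ax\|>c$. By compactness of $S$, there is $s\in S$ with $\|\chi_Ax\|>c$ for all $A\in\mathcal U_s$. Apply the Hahn–Banach theorem to the seminorm $v\mapsto\inf_{A\in\mathcal U_s}\|\chi_Av\|$. We obtain $\phi\in E^\star$ with $\phi(x)\ge c$ which annihilates every function that vanishes on a member of $\mathcal U_s$. In particular, $\phi^x=\phi(x)\delta_s$.

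Let $t>0$ and $(a,b)\in\mathbb C$ with $\|(a,b)-(tx,0)\|<tc$. Then $\{a=0\}\notin\mathcal U_s$. Hence $b$ vanishes on $\{a>0\}\in\mathcal U_s$, and $\phi(b)=0$. This shows $(0,\phi)\in\widehat{\mathcal N}^0_{\mathbb C}((tx,0))$. Symmetrically, $(\phi,0)\in\widehat{\mathcal N}^0_{\mathbb C}((0,-tx))$.

Both functionals therefore lie in $\mathcal N_{\mathbb C}(0)$. Their sum $\eta$ satisfies $\eta^x(\{s\})=(\phi(x),\phi(x))\notin\Gamma$. Since $\eta\mapsto\eta^x(\{s\})$ is norm continuous, Lemma 3.5 excludes the sum from the closure of $\mathcal N_{\mathbb C}(0)$. □

We turn to density. The sufficiency proof follows the strategy of Mehlitz and Wachsmuth [2018], in which pointwise limiting normals are realized as strong limits of Fréchet normals.

**Lemma 3.7.** *Suppose that $E$ is order continuous and that $(E')_a$ contains a positive function $w$. Then*

$$\mathcal N^C_{\mathbb K}(\bar u)=\mathbb D:=\{\eta\in(E')^q\mid\eta(\omega)\in\mathcal N^C_{K(\omega)}(\bar u(\omega))\text{ f.a.a. }\omega\in\Omega\},$$

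*and $\mathcal N_{\mathbb K}(\bar u)$ is weak-⋆ dense in this set. If $E'$ is order continuous, then it is norm dense.*

*Proof.* Put $N_\omega:=\mathcal N_{K(\omega)}(\bar u(\omega))$ and $T_\omega:=\mathcal T^C_{K(\omega)}(\bar u(\omega))$. These cones are measurable in $\omega$, we have $T_\omega=N_\omega^\circ$, and each element of $N_\omega$ is a limit of proximal normals at points tending to $\bar u(\omega)$, see [Rockafellar and Wets, 1998, 14.26, 6.28, 6.18]. Fix a positive $e\in E$.

First, we show $\mathcal N^C_{\mathbb K}(\bar u)\subset\mathbb D$. Let $v\in E^q$ satisfy $v(\omega)\in T_\omega$ a.e., and let $\mathbb K\ni u_n\to\bar u$ and $t_n\searrow0$. The functions $d_{K(\cdot)}(u_n+t_nv)/t_n$ are bounded by $|v|$. They tend to zero a.e. along every subsequence on which $u_n\to\bar u$ a.e., so they tend to zero in $E$ by (B1) and (B2). A measurable choice of nearest points now gives $v\in\mathcal T^C_{\mathbb K}(\bar u)$. The inclusion follows by testing with $\chi_Ae\,v_j/(1+|v_j|)$, where $A\in\Sigma$ and $\{v_j\}$ is a Castaing representation of $T_\omega$.

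Second, we show that every measurable $\eta$ with $\eta(\omega)\in N_\omega$ and $|\eta|\le w$ belongs to $\mathcal N_{\mathbb K}(\bar u)$. Aumann's selection theorem gives measurable $u_n$, $\eta_n$, and $\tau_n>0$ such that, a.e.,

$$u_n\in K(\cdot),\quad d_{K(\cdot)}(u_n+\tau_n\eta_n)=\tau_n|\eta_n|,\quad|u_n-\bar u|\le e/n,\quad|\eta_n-\eta|\le w/n.$$

Fix $n$, and let $u_n+h_k\in\mathbb K$ with $h_k\to0$ in norm and a.e. Put $\gamma_k:=(\eta_n\cdot h_k)^+/|h_k|$, with $0/0:=0$. Then $\gamma_k\le2w$ and $\gamma_k\to0$ a.e. By (B2) in $E'$,

$$\langle\eta_n,h_k\rangle\le\|\gamma_k\|_{E'}\|h_k\|=o(\|h_k\|).$$

Together with (B1), this gives $\eta_n\in\widehat{\mathcal N}^0_{\mathbb K}(u_n)$, so $\eta\in\mathcal N_{\mathbb K}(\bar u)$.

Finally, consider a linear functional on $(E')^q$ which is non-positive on $\mathcal N_{\mathbb K}(\bar u)$. Assume that it is weak-⋆ continuous, or that it is norm continuous and $E'$ is order continuous. In both cases it is represented by a measurable function $v$, see (B3). Test it with $\chi_Aw\,\xi_j/(1+|\xi_j|)$, where $\{\xi_j\}$ is a Castaing representation of $N_\omega$. This gives $v(\omega)\in T_\omega$ a.e., so the functional is non-positive on $\mathbb D$. Since $\mathcal N_{\mathbb K}(\bar u)$ is convex by Proposition 3.4, separation yields

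$$\mathbb D\subset\operatorname{cl}\mathcal N_{\mathbb K}(\bar u)\subset\mathcal N^C_{\mathbb K}(\bar u)\subset\mathbb D$$

for the closure in the respective topology. □

Three constructions show that none of these assumptions can be weakened.

**Proposition 3.8.** *Let $e\in E$ be positive and $K(\omega):=\mathbb R\setminus(e(\omega),3e(\omega))$. Then $\mathcal N_{\mathbb K}(0)=\{0\}$. If $E$ is not order continuous, then $e$ can be chosen such that $\mathcal N^C_{\mathbb K}(0)\ne\{0\}$.*

*Proof.* Let $(\varepsilon_n,u_n,\eta_n)$ define $\eta\in\mathcal N_{\mathbb K}(0)$, and let $|h|\le e$. Small steps from $u_n$ in the directions $\pm\chi_{\{u_n\le e/2\}}h$ remain in $\mathbb K$, and $|h|\le2|u_n|$ on $\{u_n>e/2\}$. Hence

$$|\langle\eta_n,h\rangle|\le\varepsilon_n\|h\|+2\|\eta_n\|\,\|u_n\|\to0.$$

By (2), $P_e\eta=0$.

Now fix $n$ and an arbitrary $h\in E$, and put $h_j:=\chi_{\{|h|>je\}}h$. The function $u_n+th_j$ can be moved into $\mathbb K$ by a pointwise change of at most $\chi_{\{|h|>je\}}e\le|h|/j$. For $\varepsilon'>\varepsilon_n$, a small fixed $t>0$, and large $j$, it follows that

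$$t\langle\eta_n,h_j\rangle\le\varepsilon'(t+1/j)\|h\|+\|\eta_n\|\,\|h\|/j.$$

Letting $j\to\infty$ gives $\|\eta_n-P_e\eta_n\|\le\varepsilon_n$. By Lemma 2.1, $\eta=P_e\eta=0$.

If $E$ is not order continuous, take $x$ and $A_k$ from (B4), and put $e:=x/k$ on $A_k$. Then $d_{\mathbb K}(2x/k)\ge\|\chi_{A_k}e\|\ge1/k$. Thus $x\notin\mathcal T^C_{\mathbb K}(0)$, and separation gives a non-zero Clarke normal. □

**Proposition 3.9.** *Suppose that $E$ is order continuous and that $(E')_a$ contains no positive function. Let $e\in E$ be positive and $K(\omega):=\{0\}\cup[e(\omega),\infty)$. Then $\mathcal N^C_{\mathbb K}(0)=E'$, but there is a set $A$ of positive measure on which all elements of $\mathcal N_{\mathbb K}(0)$ are non-positive.*

*Proof.* Since $0$ is isolated in $K(\omega)$, (B1) gives $\mathcal T^C_{\mathbb K}(0)=\{0\}$. This proves the first claim.

The closed ideal $(E')_a$ contains a function whose support has maximal measure, as one sees by summing a suitable series. Let $A$ be the complement of this support. Then $\mathfrak m(A)>0$, and all elements of $(E')_a$ vanish on $A$.

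Let $(\varepsilon_n,u_n,\eta_n)$ define $\eta\in\mathcal N_{\mathbb K}(0)$, where we may assume $u_n\to0$ a.e. The sets $D_j:=\{u_n=0\text{ for all }n\ge j\}$ then increase to a set of full measure. We claim that

$$\alpha_{E'}(\chi_{D_j}\eta_n^+)\le\varepsilon_n\qquad\forall n\ge j.\tag{3}$$

Take $B_k\subset D_j\cap\{\eta_n>0\}$ with $\mathfrak m(B_k)\to0$, and take $h_k\ge0$ supported in $B_k$ with $\|h_k\|\le1$. Then $u_n+th_k+\chi_{B_k}e\in\mathbb K$ and $\|\chi_{B_k}e\|\to0$. For $\varepsilon'>\varepsilon_n$, a small fixed $t>0$, and large $k$, we get $t\langle\eta_n,h_k\rangle\le\varepsilon'(t+\|\chi_{B_k}e\|)$. This proves (3).

Since $e\eta_n\rightharpoonup e\eta$ in $L^1(\mathfrak m)$, Mazur's lemma gives $\theta_k\in\operatorname{conv}\{\eta_n\mid n\ge k\}$ with $\theta_k\to\eta$ a.e. By (3), $\alpha_{E'}(\chi_{D_j}\theta_k^+)\to0$ for each $j$.

Suppose that $A\cap\{\eta>0\}$ has positive measure. By Egorov's theorem, there are $j$ and a set $B\subset A\cap D_j$ of positive measure on which $0<\eta\le2\theta_k$ for all large $k$. Then $\chi_B\eta\in(E')_a$, contrary to the choice of $A$. □

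**Proposition 3.10.** *Suppose that $E$ is order continuous, that $(E')_a$ contains a positive function, and that $E'$ is not order continuous. Take $\xi\in E'$ and $\{A_k\}$ from (B4) applied to $E'$, and put*

$$K(\omega):=\{(a,b)\in\mathbb R^2\mid b=|a|/k\}\qquad\text{for }\omega\in A_k.$$

*Then $(\xi,0)$ belongs to $\mathcal N^C_{\mathbb K}(0)$ and has distance at least $1$ from $\mathcal N_{\mathbb K}(0)$.*

*Proof.* The pointwise Clarke normal cones at the origin equal $\mathbb R^2$, so Lemma 3.7 gives the first claim.

Let $(\mu,\nu)\in\widehat{\mathcal N}^\varepsilon_{\mathbb K}((a,b))$, and let $h$ be supported in $A_k$ with $\|h\|\le1$. Replacing $(a,b)$ by $(a+th,|a+th|/k)$ on $A_k$ and letting $t\searrow0$ gives $\langle\mu,h\rangle\le2\varepsilon+\|\nu\|/k$. Hence, for each $(\mu,\nu)\in\mathcal N_{\mathbb K}(0)$, there is $R$ with $\|\chi_{A_k}\mu\|\le R/k$ for all $k$. Consequently, $\|\xi-\mu\|\ge1-R/k$ for all $k$. □

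We can now state the main result.

**Theorem 3.11.** *Let $E$ be a Banach function space over a complete, σ-finite, non-atomic measure space. Below, "always" means for all $q$, all sets (1) with measurable, closed-valued $K$, and all $\bar u\in\mathbb K$.*

1. *$\mathcal N_{\mathbb K}(\bar u)$ is always convex if and only if $E$ is divisible.*
2. *$\mathcal N_{\mathbb K}(\bar u)$ is always weak-⋆ dense in $\mathcal N^C_{\mathbb K}(\bar u)$ if and only if $E$ is order continuous and $(E')_a$ contains a positive function.*
3. *$\mathcal N_{\mathbb K}(\bar u)$ is always norm dense in $\mathcal N^C_{\mathbb K}(\bar u)$ if and only if $E$ and $E'$ are order continuous. If $E$ has the Fatou property, this is equivalent to reflexivity.*

*Each equivalence remains true if one only admits $q\le2$ and images $K(\omega)$ which are unions of two convex polyhedra.*

*Proof.* Statement 1 follows from Propositions 3.4 and 3.6. Lemma 3.7 gives sufficiency in statements 2 and 3. Necessity in statement 2 follows from Propositions 3.8 and 3.9, since $\{\eta\in E'\mid\eta\le0\text{ on }A\}$ is a proper weak-⋆ closed subset of $E'$. Norm density implies weak-⋆ density, so statement 2 and Proposition 3.10 give necessity in statement 3. The assertion on reflexivity is (B3). All four counterexamples have the stated form. □

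Finite unions of closed, convex sets are derivable, see [Mehlitz and Wachsmuth, 2018, Lemma 2.1]. Hence their derivability assumption does not enlarge any of the three classes. Lebesgue spaces with variable exponent already separate these classes.

**Corollary 3.12.** *Let $\Omega=(0,1)$ with Lebesgue measure, let $1<r<\infty$, and let $p\colon\Omega\to[1,\infty)$ be measurable with essential infimum $p^-$ and essential supremum $p^+$. The three properties of Theorem 3.11 hold as follows.*

| $E$ | always convex | always weak-⋆ dense | always norm dense |
|---|---|---|---|
| $L^r$ | yes | yes | yes |
| $L\log L$ | yes | yes | no |
| $L^1$, $L^{r,\infty}$ | yes | no | no |
| $L^\infty$, $\exp L$ | no | no | no |
| $L^{p(\cdot)}$ | iff $p^+<\infty$ | iff $p^+<\infty$ and $p>1$ a.e. | iff $1<p^-\le p^+<\infty$ |

*Proof.* The constant $1$ shows that $L^\infty$ is not divisible. For a Luxemburg norm, a function in $E$ with infinite modular has a piece of norm at least $1$ in every finite partition. In $\exp L$, such a function is $\log(1/\omega)$. If $p^+=\infty$, choose disjoint sets $A_k\subset\{p\ge k\}$ of positive measure and take $x:=\sum_k\mathfrak m(A_k)^{-1/p}\chi_{A_k}$. Then $\int x^p=\infty$ and $\int(x/2)^p\le1$. None of these spaces is divisible, so none is order continuous.

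If $p^+<\infty$, then $L^{p(\cdot)}$ is order continuous with Köthe dual $L^{p'(\cdot)}$, up to an equivalent norm, see Kováčik and Rákosník [1991]. The ideal $(E')_a$ contains the functions $\chi_{\{p\ge1+1/k\}}$, and all its elements vanish on $\{p=1\}$. By the previous paragraph, $E'$ is order continuous exactly when $p'$ is bounded. This settles the last row, which includes $L^r$ and $L^1$. The space $L\log L$ is order continuous with Köthe dual $\exp L$, in which the constants have absolutely continuous norm.

The function $\omega^{-1/r}$ shows that $L^{r,\infty}$ is not order continuous. Given $x\in L^{r,\infty}$, cut each set $\{2^j\le|x|<2^{j+1}\}$, $j\in\mathbb Z$, into $N$ parts of equal measure, and let $A_i$ be the union of the $i$-th parts. Then $\mathfrak m(A_i\cap\{|x|>t\})\le\mathfrak m(\{|x|>t/2\})/N$ for all $t>0$. Hence $\|\chi_{A_i}x\|=O(N^{-1/r})$, and $L^{r,\infty}$ is divisible. □

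For derivable images, the first row is due to Mehlitz and Wachsmuth [2018, 2019], see also Giner [2017]. The degeneracy of limiting subgradients on $L^1$ was found by Chieu [2009], and Proposition 3.9 extends the underlying concentration argument. In $L^p$ with $p<\infty$, the formula for the Clarke cone in Lemma 3.7 is known without derivability, see Evgeniev and Minkov [2026]. In $L^\infty$, the integrable Clarke normals were described by Páles and Zeidan [1999]. The failure of convexity there comes from singular functionals.

## 4 Complementarity constraints in $L^\infty$

From now on, $E=L^\infty(\mathfrak m)$. We study

$$\text{Minimize}\quad f(x)\qquad\text{s.t.}\quad g(x)\in C,\quad F(x):=(G(x),H(x))\in\mathbb C.\tag{MPCC}$$

Here, $X$ and $Y$ are arbitrary Banach spaces and $C\subset Y$ is closed and convex. The maps $f\colon X\to\mathbb R$, $g\colon X\to Y$, and $G,H\colon X\to L^\infty(\mathfrak m)$ are continuously Fréchet differentiable. Finitely many complementarity pairs are covered by taking disjoint copies of $\Omega$.

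We regard $\bar u=(\bar a,\bar b)\in\mathbb C$ as a continuous map from $S$ to $\Xi$, with biactive set $Z:=\{s\in S\mid\bar u(s)=0\}$. For $\eta=(\mu,\nu)\in\mathcal M(S)^2$, put

$$\kappa(\eta):=\int_S\bar a\,\mathrm d|\mu|+\int_S|\bar b|\,\mathrm d|\nu|,\qquad\mathbb W:=\{\eta\mid\kappa(\eta)=0\}.$$

The function $\kappa$ is convex and weak-⋆ lower semicontinuous. Membership in $\mathbb W$ means that $\mu$ vanishes on $\{\bar a>0\}$ and $\nu$ vanishes on $\{\bar b<0\}$.

**Theorem 4.1.** *We have $\mathcal N^C_{\mathbb C}(\bar u)=\mathbb W$ and*

$$\mathcal N_{\mathbb C}(\bar u)=\{\eta\in\mathbb W\mid\eta(\{s\})\in\Gamma\ \ \forall s\in S\}.\tag{4}$$

*Proof.* If $h$ is supported in $\{\bar a\ge t\}$ for some $t>0$, then $\pm(h,0)\in\mathcal T^C_{\mathbb C}(\bar u)$. The analogous statement holds for $\bar b$, so $\mathcal N^C_{\mathbb C}(\bar u)\subset\mathbb W$. Together with Lemma 3.5, this gives "$\subset$" in (4).

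Call $\eta\in\mathbb W$ *sorted* if $Z$ has a Borel partition $Z_1,Z_2,Z_3$ such that, as measures, $\mu=0$ on $Z_1$, $\nu=0$ on $Z_2$, and $\mu\le0\le\nu$ on $Z_3$. Let $\eta$ be sorted and $\delta>0$. Choose compact sets $Q_0\subset S\setminus Z$ and $Q_i\subset Z_i$, $i=1,2,3$, such that the restriction $\tilde\eta$ of $\eta$ to their union satisfies $\|\tilde\eta-\eta\|\le\delta$. There is a clopen partition $V_0,\dots,V_3$ of $S$ with $Q_i\subset V_i$ and $\{|\bar u|\ge\delta\}\subset V_0\subset S\setminus Z$.

Let $u$ equal $\bar u$, $(\delta,0)$, $(0,-\delta)$, and $(0,0)$ on $V_0$, $V_1$, $V_2$, and $V_3$, respectively. Then $u\in\mathbb C$ and $\|u-\bar u\|\le2\delta$. Outside $V_3$, the function $|u|$ is bounded away from zero. There, every $v\in\mathbb C$ close to $u$ lies on the same branch of $\Xi$ as $u$. Hence

$$\langle\tilde\eta,v-u\rangle=\int_{Q_3}v\cdot\mathrm d\eta\le0,$$

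which shows $\tilde\eta\in\widehat{\mathcal N}^0_{\mathbb C}(u)$.

Now let $\eta$ belong to the right-hand side of (4), and let $(\mu_d,\nu_d)$ be its diffuse part. Take $\rho_k$ from (S2) for $|\mu_d|+|\nu_d|$. The measures $\eta_k:=\eta+\rho_k(\mu_d,-\nu_d)$ lie in $\mathbb W$ and have the same point masses as $\eta$. The two components of their diffuse parts are mutually singular, so each $\eta_k$ is sorted. Since $\eta_k\to\eta$ weakly-⋆, the preceding construction with $\delta=1/k$ gives $\eta\in\mathcal N_{\mathbb C}(\bar u)$.

Finally, each $(\mu,\nu)\in\mathbb W$ is the sum of the limiting normals $(\mu,0)$ and $(0,\nu)$, so it is a Clarke normal. □

**Definition 4.2.** *Let $\bar x$ be feasible for (MPCC), and put $\bar u:=F(\bar x)$. We call $\bar x$ weakly stationary if there are $\lambda\in\mathcal N_C(g(\bar x))$ and $\eta\in\mathbb W$ with*

$$0=f'(\bar x)+g'(\bar x)^\star\lambda+F'(\bar x)^\star\eta.$$

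*We call it M-stationary if one can choose $\eta\in\mathcal N_{\mathbb C}(\bar u)$.*

In $L^2$, the corresponding notions agree by [Mehlitz and Wachsmuth, 2018, Theorem 4.5]. In $L^\infty$, they do not.

**Example 4.3.** Let $X=L^\infty(\mathfrak m)^2$, let $F$ be the identity, and omit $g$. Fix $s\in S$ and put $f(a,b):=-a(s)-b(s)$. At $\bar x=0$, the only multiplier is $(\delta_s,\delta_s)$. By Theorem 4.1, the origin is weakly stationary but not M-stationary.

To prove that the stronger condition is necessary, we assume the error bound

$$d_M(x)\le c\,\big(d_C(g(x))+d_{\mathbb C}(F(x))\big)\qquad\text{for all }x\text{ near }\bar x,\tag{5}$$

where $M$ is the feasible set and $c>0$. It follows from a constraint qualification of MPCC-MFCQ type.

**Lemma 4.4.** *Let $\bar x\in M$, and put $\mathbb L:=\{v\in L^\infty(\mathfrak m)^2\mid\exists t>0:\ |v_1|\le t\bar a,\ |v_2|\le t|\bar b|\}$. Then (5) holds if*

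$$(g'(\bar x),F'(\bar x))[X]-\operatorname{cone}(C-g(\bar x))\times\mathbb L=Y\times L^\infty(\mathfrak m)^2.\tag{6}$$

*Proof.* Put $\Phi:=(g,F)$ and $\Theta:=C\times\mathbb C$, and use sum norms on products. For $u\in\mathbb C$, the set $\mathbb T_u:=\{v\mid0\le v_1\le2u_1,\ 2u_2\le v_2\le0\}$ is a closed, convex subset of $\mathbb C$ which contains $u$. Moreover, $\operatorname{cone}(\mathbb T_{\bar u}-\bar u)=\mathbb L$.

By (6) and the generalized open mapping theorem [Bonnans and Shapiro, 2000, Section 2.3], there is $r>0$ such that each $y$ with $\|y\|\le r$ can be written as

$$y=\Phi'(\bar x)d-(z'-\Phi(\bar x)),\qquad\|d\|\le1,\quad z'\in C\times\mathbb T_{\bar u},\quad\|z'-\Phi(\bar x)\|\le1.$$

Let $(x,z)\in X\times\Theta$ be close to $(\bar x,\Phi(\bar x))$, let $u$ be the second component of $z$, and suppose that $\psi(x,z):=\|\Phi(x)-z\|>0$. Take $d$ and $z'$ for $y:=-r(\Phi(x)-z)/\psi(x,z)$. Truncation gives $z''\in C\times\mathbb T_u$ with $\|z''-z'\|\le2\|u-\bar u\|$. The direction $(d,z''-z)$ has norm at most $3$, and small steps along it remain in $X\times\Theta$. In a sufficiently small neighborhood, the directional derivative of $\psi$ along it is at most $-r/2$.

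Now let $x$ be close to $\bar x$, and choose $z\in\Theta$ with $\psi(x,z)\le2d_\Theta(\Phi(x))$. Ekeland's principle gives a point of $X\times\Theta$ within distance $8\psi(x,z)/r$ of $(x,z)$ at which $\psi$ decreases at rate at most $r/8$ per unit length. Since $r/8<r/6$, the function $\psi$ vanishes there. This proves (5). □

We also need [Harder, 2021, Lemma 3.2], which reads as follows in our sign convention. Let $I$ be finite. For each $\beta\subset I$, let $(\mu^\beta,\nu^\beta)\in\mathbb R^I\times\mathbb R^I$ satisfy $\mu^\beta\le0$ on $\beta$ and $\nu^\beta\ge0$ on $I\setminus\beta$. Then some convex combination $(\mu,\nu)$ of these points satisfies $(\mu_s,\nu_s)\in\Gamma$ for all $s\in I$.

**Theorem 4.5.** *Let $\bar x$ be a local minimizer of (MPCC) at which (5) holds. Then $\bar x$ is M-stationary. In particular, this is true under (6).*

*Proof.* By (5) and exact penalization, there is $L>0$ such that $\bar x$ minimizes $f+L\,d_C\circ g+L\,d_{\mathbb C}\circ F$ on a closed ball around $\bar x$. For $\delta\ge0$, let $\Lambda_\delta$ be the set of all $(\lambda,\eta)\in Y^\star\times\mathcal M(S)^2$ with $\|\lambda\|,\|\eta\|\le L$ and

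$$\|f'(\bar x)+g'(\bar x)^\star\lambda+F'(\bar x)^\star\eta\|\le\delta,\qquad\sup_{y\in C}\langle\lambda,y-g(\bar x)\rangle\le\delta,\qquad\kappa(\eta)\le\delta.$$

These sets are convex and weak-⋆ compact, and $\Lambda_0=\bigcap_{\delta>0}\Lambda_\delta$ consists of weak stationarity multipliers.

*Step 1: finitely many points.* Fix $\delta>0$, a finite set $I\subset Z$, and $\beta\subset I$. For $t>0$, the compact sets $\beta\cup\{\bar a\ge t\}$ and $(I\setminus\beta)\cup\{\bar b\le-t\}$ are disjoint. Let $V$ be a clopen set which contains the first and misses the second. The closed, convex cone

$$\mathbb C_V:=\{(a,b)\in\mathbb C\mid b=0\text{ on }V,\ a=0\text{ on }S\setminus V\}$$

satisfies $d_{\mathbb C_V}(\bar u)\le t$. Hence $\varphi:=f+L\,d_C\circ g+L\,d_{\mathbb C_V}\circ F$ is at least $f(\bar x)$ on the ball, and $\varphi(\bar x)\le f(\bar x)+Lt$.

For small $t$, Ekeland's principle gives $x_t$ with $\|x_t-\bar x\|\le\sqrt t$ which locally minimizes $\varphi+L\sqrt t\,\|\cdot-x_t\|$. The sum and chain rules of [Clarke, 1983, Section 2.3] yield convex subgradients $\lambda\in L\,\partial d_C(g(x_t))$ and $\eta=(\mu,\nu)\in L\,\partial d_{\mathbb C_V}(F(x_t))$ with

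$$\|f'(x_t)+g'(x_t)^\star\lambda+F'(x_t)^\star\eta\|\le L\sqrt t.$$

They satisfy $\langle\lambda,y-g(x_t)\rangle\le0$ for $y\in C$ and $\langle\eta,v-F(x_t)\rangle\le0$ for $v\in\mathbb C_V$. The latter inequality gives $\mu\le0$ on $V$, $\nu\ge0$ on $S\setminus V$, and $\langle\eta,F(x_t)\rangle\ge0$. Since $\bar a<t$ outside $V$ and $|\bar b|<t$ on $V$, we obtain

$$\kappa(\eta)=-\langle\eta,\bar u\rangle+2\int_S\bar a\,\mathrm d\mu^++2\int_S|\bar b|\,\mathrm d\nu^-\le L\|F(x_t)-\bar u\|+4Lt.$$

Thus, for small $t$, we have $(\lambda,\eta)\in\Lambda_\delta$, with $\mu(\{s\})\le0$ for $s\in\beta$ and $\nu(\{s\})\ge0$ for $s\in I\setminus\beta$. Since $\beta$ was arbitrary, Harder's lemma gives $(\lambda_{I,\delta},\eta_{I,\delta})\in\Lambda_\delta$ with $\eta_{I,\delta}(\{s\})\in\Gamma$ for all $s\in I$.

*Step 2: all points.* Consider the bounded linear map

$$\pi\colon Y^\star\times\mathcal M(S)^2\to\ell^2(S;\mathbb R^2),\qquad\pi(\lambda,\eta):=(\eta(\{s\}))_{s\in S}.$$

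As $I$ increases and $\delta$ decreases, the bounded net $\pi(\lambda_{I,\delta},\eta_{I,\delta})$ has a weak cluster point $\ell$ in this Hilbert space. Since $\Gamma$ is closed, $\ell(s)\in\Gamma$ for all $s\in Z$. For each $\delta>0$, the point $\ell$ lies in the weak closure of the convex set $\pi(\Lambda_\delta)$, and hence in its norm closure. We can therefore choose $(\lambda_n,\eta_n)\in\Lambda_{1/n}$ with $\pi(\lambda_n,\eta_n)\to\ell$.

*Step 3: passage to the limit.* Pass to the subsequence given by Lemma 2.2, and let $(\lambda,\eta)$ be a weak-⋆ cluster point of the arithmetic means of the pairs $(\lambda_n,\eta_n)$. Finitely many initial terms do not affect this cluster point, so it lies in every $\Lambda_\delta$ with $\delta>0$, and thus in $\Lambda_0$. For $s\in Z$, Lemma 2.2 gives $\eta(\{s\})=\ell(s)\in\Gamma$. For $s\notin Z$, one component of $\eta(\{s\})$ vanishes because $\eta\in\mathbb W$. Theorem 4.1 now shows $\eta\in\mathcal N_{\mathbb C}(\bar u)$. □

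Convex combinations of branch multipliers were used in reflexive Lebesgue spaces by Harder and Wachsmuth [2021], who obtained pointwise M-stationarity under norm and pointwise bounds on these multipliers. Their argument relies on strongly exposed points of weakly compact sets. Theorem 4.5 uses Lemma 2.2 instead, and it asserts no sign condition for the diffuse part of the multiplier.

**Remark 4.6.** Theorem 4.5 does not extend to general pointwise defined sets. Let $\Omega=(0,1)$ and $K(\omega):=\mathbb R\setminus(\omega,3\omega)$, and minimize $-x$ over $x\in\mathbb R$ subject to $x\chi_\Omega\in\mathbb K$. The feasible set is $(-\infty,0]\cup[3,\infty)$, so $0$ is a local minimizer. The error bound holds because $d_{\mathbb K}(x\chi_\Omega)=x/2$ for small $x>0$. However, $\mathcal N_{\mathbb K}(0)=\{0\}$ by Proposition 3.8, so there is no limiting multiplier.

**Remark 4.7.** The gain over weak stationarity is limited in two respects. First, the point $s$ in Example 4.3 is obtained non-constructively. Second, the two notions coincide whenever $X$ is separable.

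To prove the latter, let $\{h_j\}$ be dense in the span of $G'(\bar x)[X]$, $H'(\bar x)[X]$, $\bar a$, and $\bar b$. For $s\in Z$, choose $A_n\in\mathcal U_s$ on which $|h_j-h_j(s)|\le1/n$ for $j\le n$. Averaging over $A_n$ with respect to $\mathfrak m$ defines a diffuse probability measure on $S$. Lemma 2.2 then gives a diffuse probability measure $\tau_s$ with $\int h_j\,\mathrm d\tau_s=h_j(s)$ for all $j$. It is concentrated on $Z$ because it annihilates $\bar a$ and $\bar b$. Given a weak stationarity multiplier $\eta$, replace $\eta(\{s\})\delta_s$ by $\eta(\{s\})\tau_s$ for each $s\in Z$. This preserves $F'(\bar x)^\star\eta$, and the result is a limiting normal by Theorem 4.1.
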